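# An Ordinary ReLU Network Can Learn When No Kernel Has an Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

Malach, Kamath, Abbe and Srebro (2021) proved that if gradient descent succeeds from an initialization with zero output, then the tangent kernel has an edge over null prediction. They also gave an engineered example in which a biased initialization removes this requirement. We show that the same happens for a fully connected two-layer ReLU network with Gaussian initialization, all of whose parameters are trained with one arbitrarily small stepsize. The only special choice is a large initial value for the output bias. On a fixed noiseless problem in dimension $n$ the loss converges to zero, although no kernel achieves an edge above $2^{-\Omega(n)}$ with predictors of subexponential norm. If the network instead starts with zero output, even exact gradient descent needs exponential time.

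## 1 Introduction

Many analyses of feature learning begin with a weak correlation between the labels and the network's initial features, and show that training amplifies it. Malach et al. [15] asked whether such a correlation is necessary. They proved that it is when the initialization is *unbiased*, meaning that the initial output is identically zero. If approximate gradient descent then succeeds, the Neural Tangent Kernel (NTK) has an inverse-polynomial edge over null prediction. They also constructed a biased model that learns although every reasonably sized kernel has an exponentially small edge.

In their Section 6 they point out three weaknesses of this construction. The problem changes with the target accuracy, so the error does not tend to zero on any fixed problem. Training consists of one large step. Finally, the model contains a hard-wired parity circuit and has a specific deterministic initialization. One could therefore hope that their guarantee extends to biased initializations under natural restrictions.

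> *Suppose an ordinary, randomly initialized network, trained with small steps, drives the loss to zero on a fixed problem. Must some kernel have an edge on that problem?*

**Our Contributions.** The answer is no, and one example removes all three weaknesses. In Section 3 we hide a regular polygon with alternating labels in $\mathbb R^n$. Theorem 1 shows that a two-layer ReLU network learns this problem to zero error if its output bias starts at $-b$, for a large enough $b=\mathrm{poly}(n)$. No kernel has a significant edge with predictors of subexponential norm (Separation 1). After adding an exponentially small amount of noise, the same holds for kernels of subexponential dimension, with no norm bound (Separation 2).

In Section 4 we show that the bias is essential. Starting the output bias at $-b$ is equivalent to adding $b$ to every label. Thus *centering the labels* can raise the training time of this network from polynomial to exponential (Separation 3).

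| | Separations 4 and 5 of [15] | This paper |
|---|---|---|
| Model | specialized, with frozen weights | two-layer ReLU, all parameters trained |
| Initialization | deterministic, output $-1$ | Gaussian, output bias $-\mathrm{poly}(n)$ |
| Stepsize | one large step | every $\eta\le 1/\mathrm{poly}(n)$ |
| Kernel edge | $2^{-\Omega(n)}$ | $2^{-\Omega(n)}$ |
| Error floor, against bounded norm | $1/\mathrm{poly}(n)$ | $0$ |
| Error floor, against bounded dimension | $1/\mathrm{poly}(n)$ | $2^{-\Omega(n)}$ |
| Failure without the bias | adversarial gradient errors | also exact gradients |

*Table 1: Learning with no kernel edge. The error floor refers to a fixed problem and model.*

## 2 Gradient Descent, Kernels and Edges

We use the framework of [15], with labels $y\in\{\pm1\}$ and the loss $\mathcal L_{\mathcal D}(f)=\frac12\mathbb E_{\mathcal D}(f(x)-y)^2$. The *edge* of $f$ is $\frac12-\mathcal L_{\mathcal D}(f)$.

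**Differentiable Learning.** For a model $f_\theta$, *$\tau$-approximate gradient descent* is any sequence
$$\theta^{(t+1)}=\theta^{(t)}-\eta g_t,\qquad \|g_t-\nabla_\theta\mathcal L_{\mathcal D}(f_{\theta^{(t)}})\|_2\le\tau .$$
It *ensures* error $\varepsilon$ after $T$ steps if every such sequence has $\mathcal L_{\mathcal D}(f_{\theta^{(T)}})\le\varepsilon$. The scale of the model is given by $C_f^2=\sup_{\theta,x}(f_\theta(x)^2+\|\nabla_\theta f_\theta(x)\|^2)$. For ReLU networks, as in [15], the supremum is restricted to the parameters that training can visit.

**Kernels.** A kernel $K$ is given by a bounded measurable feature map $\phi$ into a separable Hilbert space. Its predictors of norm at most $B$ are
$$\mathcal F(K,B)=\{x\mapsto\langle w,\phi(x)\rangle:\ \|w\|\cdot\sup\nolimits_x\|\phi(x)\|\le B\}.$$
The tangent kernel at $\theta$ has $\phi=(f_\theta,\nabla_\theta f_\theta)$.

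**Learning Problems.** A learning problem is a family of source distributions. The model, the initialization and the kernel may be random and may depend on the family, but not on its unknown member. This is the *distribution independent* setting of [15]. The restriction is necessary: by their Theorem 2, success of gradient descent always implies an edge for some kernel built from the input marginal.

## 3 Zero Error with No Edge

**The Learning Problem.** Let $N=4n$, and let $\nu\in(0,\frac12]$ be a small absolute constant, fixed in Lemma 1. For an orthonormal pair $U=(U_1,U_2)$ spanning a plane $\Pi\subset\mathbb R^n$, put
$$\mu_k=U_1\cos\omega_k+U_2\sin\omega_k,\qquad \omega_k=2\pi k/N,\qquad k\in\mathbb Z_N .$$
To sample from $\mathcal D_U$:

- Draw $k$ uniformly. Independently draw $\xi$ uniformly from the sphere of radius $\nu\sqrt n$ in $\Pi^\perp$.
- Set $x=\mu_k+\xi$ and $y=(-1)^k$.

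We call the inputs with a given $k$ a *cluster*. The label is a deterministic, even function of $x$. All inputs lie on the sphere $\mathcal X$ of radius $\sqrt{1+\nu^2n}\le\sqrt n$, and their covariance has bounded condition number.

Let $Q$ be the uniform distribution on $\mathcal X$, and set
$$\mathcal D_{U,\alpha}=(1-\alpha)\mathcal D_U+\alpha\,(Q\times\mathrm{Unif}\{\pm1\}).$$
The *hidden polygon* problem $\mathcal P[n,\alpha]$ consists of the distributions $\mathcal D_{U,\alpha}$ for all $U$. Our main case is $\alpha=0$.

**The differentiable model.** We train all parameters of
$$f_\theta(x)=\beta+\sum_{j=1}^m a_j[\langle w_j,x\rangle]_+ .$$
They are initialized independently, with $w_j\sim\mathcal N(0,I/n)$, $a_j\sim\mathcal N(0,1/m)$ and $\beta=-b$. Everything in this section also holds for the *zero readout* initialization, in which $a_j=0$ instead.

**Theorem 1.** *There are absolute constants $A_1,A_2$ such that the following holds for all large $n$, with $m=n^{A_1}$ and any $b\ge n^{A_2}$. For every $U$, with probability at least $1-1/n$ over the initialization, $\tau$-approximate gradient descent on $\mathcal D_U$ ensures*
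$$\mathcal L_{\mathcal D_U}(f_{\theta^{(T)}})\le e^{-\eta T}+\tau^2$$
*for all $0<\eta\le b^{-3}$, $\tau\ge0$ and $T$ with $\eta T\ge1$ and $\tau\eta T\le1$. All iterates satisfy $\sum_j(a_j^2+\|w_j\|^2)\le13b$ and $|\beta|\le2b$, so $C_f=O(b\sqrt n)$.*

The proof is in Appendix A. The algorithm has no schedule, but its trajectory passes through three stages.

1. The residual $y-f_\theta$ is close to the constant $b$. Each neuron separately climbs $\mathbb E[\langle w,x\rangle]_+$, an objective that does not involve the labels. This draws it into the hidden plane, until its hyperplane passes between the clusters.
2. The neurons grow together until they cancel the bias.
3. The neurons are now so large that the labels can be fitted without changing any activation pattern, and the loss decays geometrically.

No feature chosen in advance is useful on this problem. The next two claims are proved in Appendix B. In both, $U$ is uniformly random.

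**Claim 1.** *There is an absolute constant $c_0>0$ such that, for large $n$ and all $h\in L^2(Q)$,*
$$\mathbb E_U\big(\mathbb E_{\mathcal D_U}[y\,h(x)]\big)^2\le2^{-4c_0n}\,\mathbb E_Qh^2 .$$

**Claim 2.** *For every kernel $K$, all $B$ and all $\alpha\in[0,1]$,*
$$\mathbb E_U\inf_{h\in\mathcal F(K,B)}\mathcal L_{\mathcal D_{U,\alpha}}(h)\ge\tfrac12-B\,2^{-2c_0n}.$$
*If $K$ has dimension $p$ and $\alpha>0$, the left side is also at least $\frac12-p\,2^{-4c_0n}/(2\alpha)$, even for $B=\infty$.*

**Separation 1.** *The noiseless problems $\mathcal P[n,0]$ have the following properties.*

- *[Gradient Descent] There is a two-layer ReLU network of size $\mathrm{poly}(n)$, initialized as above, such that for each source distribution, with probability at least $1-1/n$ and for every $\eta\le1/\mathrm{poly}(n)$, exact gradient descent converges to zero loss. Moreover, for every $\varepsilon\in(0,1)$, accuracy $\tau=\sqrt\varepsilon/4$ and $T=\lceil\eta^{-1}\log(4/\varepsilon)\rceil$ steps ensure error $\varepsilon$.*
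- *[Arbitrary Kernel, Bounded Norm] For every randomized kernel of any dimension, there is a source distribution on which the best predictor of norm at most $2^{c_0n}$ has expected edge at most $2^{-c_0n}$.*

*Proof.* Apply Theorem 1 with $b=n^{A_2}$. Since $\sqrt z\log(1/z)\le2/e$, the condition $\tau\eta T\le1$ holds even for $\tau=\sqrt\varepsilon/2$, and the error is then at most $\varepsilon/2$. For the second item, average Claim 2 over the kernel and choose $U$. ∎

Since $C_f=\mathrm{poly}(n)$, fresh mini-batches of size $\mathrm{poly}(n,T,1/\varepsilon)$ provide the required accuracy with high probability. An exponentially small amount of noise lets us also treat kernels that are restricted only in dimension.

**Separation 2.** *The problems $\mathcal P[n,2^{-2c_0n}]$ have the following properties.*

- *[Gradient Descent] The same network, with $\tau$ and $T$ as in Separation 1, ensures any error $\varepsilon\in[2^{-c_0n},1)$.*
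- *[Bounded Dimension or Bounded Norm] For every randomized kernel, if either its dimension or the predictor norm is at most $2^{c_0n}$, then the expected edge is at most $2^{-c_0n}$ on some source distribution.*

*Proof.* On the bounded parameter set in Theorem 1, the losses under $\mathcal D_{U,\alpha}$ and $\mathcal D_U$ differ by at most $\alpha\cdot\mathrm{poly}(n)\le\varepsilon/4$, and so do their gradients. The bound on the iterates applies to every initial segment of a run, since a segment can be completed with exact gradients. By induction, the run is therefore a $(\sqrt\varepsilon/2)$-approximate run on $\mathcal D_U$. Its final error is at most $\varepsilon/2+\varepsilon/4$. The second item follows from Claim 2. ∎

## 4 No Learning without the Bias

With zero readout, setting $b=0$ makes the initialization unbiased and changes nothing else. The argument of [15] then shows that adversarial gradient errors can stop training. For our network the failure also occurs without any errors (proof in Appendix B).

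**Claim 3.** *Take $m=n^{A_1}$, zero readout and $b=0$. For every $U$, with probability $1-2^{-\Omega(n)}$, exact gradient descent on $\mathcal D_U$ with any $\eta\le1/(10m)$ has loss at least $\frac12-2^{-n}$ whenever $\eta T\le2^{n/2}$.*

**Separation 3.** *On $\mathcal P[n,0]$:*

- *[Biased initialization] With zero readout and $b=n^{A_2}$, the network learns as in Separation 1.*
- *[The same network, unbiased] With $b=0$ and the same stepsizes, exact gradient descent has edge at most $2^{-n}$ for $2^{n/2}$ steps, with probability $1-2^{-\Omega(n)}$.*
- *[Any model, unbiased] Take any model with a possibly random unbiased initialization, and let $\tau/C_f\ge2^{-c_0n}$. On some source distribution, with probability at least $1-2^{-2c_0n}$, no stepsize and number of steps ensures error below $\frac12$.*

*Proof.* The first two items are Theorem 1 and Claim 3. At an unbiased initialization the gradient is $-\mathbb E[y\nabla_\theta f_{\theta^{(0)}}]$. By Claim 1, its mean squared norm over $U$ is at most $2^{-4c_0n}C_f^2$. So its norm is at most $\tau$ except with probability $2^{-2c_0n}$ over $U$ and the initialization. In that case $g_t=0$ is a valid estimate at every step. ∎

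## 5 Survey of Related Separations

**Engineered models.** The closest result is Separation 4 of [15], compared with ours in Table 1. Specially built models can also emulate any statistical query algorithm [2], for example principal component analysis followed by regression. Theorem 1 concerns a network with no such structure built in.

**Natural networks.** Daniely and Malach [8] leak a parity through the input distribution, but their initialization is unbiased. The XOR mixtures of [12, 19] resemble our problem with $N=4$, where the label correlates with a quadratic. For spiked inputs, Mousavi-Hosseini et al. [18] treat a fixed link function and benefit from a spike that grows with the dimension. Our spike has constant size, and our labels are orthogonal to all polynomials of degree below $2n$. Abbe et al. [1] give conditions under which initial alignment between neurons and target is necessary for uniform Boolean inputs. Our example shows that it need not be necessary for non-uniform inputs.

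Barzilai [4] and Chen, Liang and Wang [6] separate learning by ReLU networks under *all* input distributions from exact dimension complexity. Their learning guarantees are more general in this respect. Their gaps are superpolynomial and concern exact representation of the targets, whereas ours is exponential and rules out weak learning.

**Techniques.** Stage 1 is an instance of the early alignment phenomenon of Maennel, Bousquet and Gelly [17]; see also [5]. Alignment with the input covariance under uninformative labels was observed in [16]. Stage 3 uses the standard path-length argument of lazy training [7, 11], applied at a point reached by feature learning. Hiding a moment-matched distribution in a random subspace goes back to [10]. Alternating signs around a polygon in a hidden plane were used for query lower bounds in [9].

## 6 Conclusion and Discussion

The guarantee of [15] cannot be extended to biased initializations by assuming a standard architecture, random weights, small steps and convergence to zero error, even all together. Correcting a wrong constant prediction is an unsupervised task, and solving it can give the network all the features it later needs.

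Three limitations remain. Our bias is polynomially large, and we have not optimized the exponents; we do not know whether a constant bias suffices for a natural network. We do not know whether the noise in Separation 2 is necessary. Finally, Claim 3 covers zero readout only. With Gaussian readout and $b=0$ the initial output is a nonzero random function, and we make no claim about that case.

## Appendix A. Proof of Gradient Based Learning

Fix $U$ and take $n$ large. The letters $C,c$ denote positive absolute constants that may change from line to line. They never depend on $A_1$, $A_2$ or the exponent $A_0$ introduced below. For a function $h$, $\|h\|$ is its $L^2(\mathcal D_U)$ norm. We write $\theta_j=(a_j,w_j)$ and $r=y-f_\theta$, so $\mathcal L=\frac12\|r\|^2$. The hypotheses of Theorem 1 imply $\tau\le1$.

We repeatedly use
$$\nu^2I\preceq\mathbb E\,xx^\top\preceq I,\qquad\text{and hence}\qquad\|\mathbb E[h(x)x]\|\le\|h\|. \tag{1}$$

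For $\ell\in\mathbb Z_N$, let $v_\ell\in\Pi$ be the unit vector midway between $\mu_\ell$ and $\mu_{\ell+1}$. On the support, $|\langle v_\ell,x\rangle|\ge\sin(\pi/N)\ge1/(2n)$. The indicator $I_\ell=\mathbf 1\{\langle v_\ell,x\rangle>0\}$ selects the clusters $\ell-n+1,\dots,\ell+n$. Summing cosines gives, for $x$ in the support,
$$\mathbb E[I_\ell\,x]=\lambda v_\ell,\qquad\frac1N\sum_\ell[\langle v_\ell,x\rangle]_+=\lambda,\qquad\lambda:=\frac1{N\sin(\pi/N)}\in\Big[\frac1\pi,\frac12\Big]. \tag{2}$$

Call $w$ *locked at $\ell$* if $\langle w,x\rangle\langle v_\ell,x\rangle>0$ on the whole support. These vectors form an open convex cone that contains the closed ball of radius $n^{-2}$ about $v_\ell$.

Finally, put $\bar v_\ell=(1,v_\ell)$ and $\Gamma_\ell(a,w)=(\langle v_\ell,w\rangle,\,av_\ell)$. The map $\Gamma_\ell$ is symmetric with eigenvalues $1,0,-1$. Its eigenspace for $1$ is spanned by $\bar v_\ell$.

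### A.1 One neuron under a constant residual

Let $G(w)=\mathbb E[\langle w,x\rangle]_+$. It is convex and positively homogeneous, and $\|\nabla G\|\le1$ by (1). Write $w=w_\parallel+w_\perp$ along $\Pi\oplus\Pi^\perp$, and define
$$\sigma=\nu\|w_\perp\|,\qquad d=\min_k|\langle w,\mu_k\rangle|,\qquad z_k=\frac{\langle w,\mu_k\rangle}\sigma,\qquad J=\frac1\sigma\,\mathbb E_k\frac1{1+z_k^2},$$
where $\mathbb E_k$ averages over $k$. Here $\sigma$ is the noise level of the neuron and $d$ is its margin on the polygon.

We have $\langle w,\xi\rangle=\sigma Z$, where $|Z|\le\sqrt n$ and $Z$ has density $c_n(1-z^2/n)_+^{(n-5)/2}$ with $c_n\to(2\pi)^{-1/2}$. Let $\Psi(z)=\mathbb E[z+Z]_+$. Then $\Psi''$ is this density, so $\Psi''\ge c$ on $[-2,2]$ and $\Psi''(z)\le Ce^{-z^2/4}$ everywhere. For $\sigma>0$,
$$G(w)=\sigma\,\mathbb E_k\Psi(z_k).$$

The key estimate is that the margin outgrows the noise.

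**Lemma 1.** *For a sufficiently small absolute $\nu$, we have $\|\nabla^2G\|\le CJ$ wherever $\sigma>0$. Moreover, along $w'=\nabla G(w)$, wherever $\sigma,d>0$, the right derivatives satisfy*
$$0\le\frac{\sigma'}\sigma\le\frac{d'}{2d},\qquad J\le C\frac{d'}d,\qquad d'\ge\frac cN\min\Big(1,\frac d\sigma\Big).$$

*Proof.* The constants in this proof do not depend on $\nu$. Consider the function $(t,\sigma)\mapsto\sigma\Psi(t/\sigma)$ and put $z=t/\sigma$. Its $\sigma$-derivative is $\mathbb E[Z\mathbf 1\{Z>|z|\}]\in[0,Ce^{-z^2/4}]$. Its Hessian is $\sigma^{-1}\Psi''(z)(1,-z)(1,-z)^\top$. Also $\nabla_w\sigma\in\Pi^\perp$ has norm $\nu$, and $\|\nabla_w^2\sigma\|\le\nu^2/\sigma$. The chain rule gives
$$\|\nabla^2G\|\le CJ,\qquad0\le\sigma'/\sigma\le C\nu^2J. \tag{3}$$

Since the polygon is centrally symmetric, $d'$ is the minimum of $\langle\nabla G,\mu_k\rangle$ over the vertices with $\langle w,\mu_k\rangle=d$. Relabel any such vertex as $\mu_0$. After a reflection if necessary,
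$$z_k=z_0\cos\omega_k+R\sin\omega_k,\qquad z_0=d/\sigma,\qquad R\ge z_0 .$$
Set $S=\max(1,z_0)$ and $H=S^{-1}\big(N^{-1}+\min(1,1/R)\big)$.

*Upper bound on $J$.* We have $|z_k|\ge z_0$, and therefore $R|\sin\omega_k|\le2|z_k|$. It follows that $1+z_k^2\ge c(S^2+R^2\sin^2\omega_k)$. Using $\sin\omega_k\ge4k/N$ for $0\le k\le N/4$ and comparing the sum with an integral,
$$\sigma J\le C\min\Big(\frac1{S^2},\ \frac1{NS^2}+\frac1{SR}\Big)\le CH. \tag{4}$$

*Lower bound on $d'$.* Pair $k$ with $N/2-k$, which negates the cosine and preserves the sine. This gives
$$\langle\nabla G,\mu_0\rangle=\mathbb E_k\big[\cos\omega_k\,\Pr(z_k+Z>0)\big]=\tfrac12\mathbb E_k\Big[|\cos\omega_k|\,\Pr\big(|Z+R\sin\omega_k|<z_0|\cos\omega_k|\big)\Big].$$
The indices with $|\sin\omega_k|\le\min(\frac12,\frac1R)$ include $k=0$ and make up a fraction at least $c(N^{-1}+\min(1,1/R))$. For each of them, the interval for $Z$ is centered in $[-1,1]$ and has length at least $z_0$. The corresponding term is thus at least $c\min(1,z_0)=cz_0/S$. Hence $d'\ge cz_0H$.

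This proves the last inequality of the lemma. Together with (4), it gives $d'/d\ge cH/\sigma\ge cJ$. By (3), a small enough $\nu$ then gives $\sigma'/\sigma\le d'/(2d)$. ∎

From now on $\nu$ is fixed. By symmetry and Jensen's inequality,
$$G(w)=\tfrac12\mathbb E|\langle w,x\rangle|\ge\tfrac12\max\big(\mathbb E_k|\langle w,\mu_k\rangle|,\ \sigma\mathbb E|Z|\big)\ge c\|w\|. \tag{5}$$

Under the residual $r\equiv1$, a neuron would follow the vector field
$$F(a,w)=(G(w),\,a\nabla G(w)).$$
For $D\ge n$, call $(a,w)$ *$D$-regular* if $|a|\le1/n$, $\|w\|\le2$, $\|w_\perp\|\ge\frac12$ and $d(w)\ge1/D$.

**Lemma 2.** *Let $\bar\theta(u)$ solve $\bar\theta'=F(\bar\theta)$ from a $D$-regular point.*

*(i) There are $\ell$ and $q\in[D^{-C},3]$, determined by $\bar\theta(0)$, such that for all $u\ge0$,*
$$\|\bar\theta(u)\|\le3e^{\lambda u},\qquad\|\bar\theta(u)-qe^{\lambda u}\bar v_\ell\|\le D^C.$$

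*(ii) $F$ is $Ce^u$-Lipschitz on the ball of radius $\nu/16$ about $\bar\theta(u)$. Suppose a Lipschitz curve $\tilde\theta$ starts at $\bar\theta(0)$, stays in these balls, and satisfies $\|\tilde\theta'-F(\tilde\theta)\|\le\epsilon$ almost everywhere on $[0,u]$. Then $\|\tilde\theta(u)-\bar\theta(u)\|\le\epsilon(De^u)^C$.*

*Proof.* (i) First solve $W'(s)=\nabla G(W(s))$ with $W(0)=w(0)$. The speed is at most $1$, and $\sigma$ is nondecreasing by (3). So the solution exists for $s\ge-\frac14$, with $\|W_\perp\|\ge\frac14$.

For $s\ge0$, Lemma 1 and $\sigma(0)\le1$ give $d\ge1/D$ and $\sigma\le\sqrt{Dd}$. Therefore $d/\sigma\ge\sqrt{d/D}\ge1/D$, and $d'\ge c/(nD)$. At $s_0=Cn^2D^2$ we have $d>nD$, and so $d>\sigma\sqrt n\ge|\langle W,\xi\rangle|$. Thus $W(s_0)$ is locked at some $\ell$.

In that cone $\nabla G=\lambda v_\ell$ by (2), so $W$ stays locked. By convexity,
$$\tfrac{d}{ds}\|\nabla G\|^2=2\nabla G^\top\nabla^2G\,\nabla G\ge0 .$$
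Hence $\|\nabla G(W(s))\|\le\lambda$ along the entire curve.

Now $\bar\theta(u)=(s'(u),W(s(u)))$, where $s''=G(W(s))$, $s(0)=0$ and $s'(0)=a(0)$. By (5), $s''\ge c$ as long as $s\ge-\frac14$. So $s\ge-C/n^2$ at all times, and the representation remains valid.

Homogeneity gives $\langle w,\nabla G\rangle=G$, which has two consequences. First, $\|F(\bar\theta)\|\le\lambda\|\bar\theta\|$, which proves the first bound. Second, $\|w\|^2-a^2$ is conserved and positive, so (5) gives $a'\ge c\max(|a|,\frac14)$. Hence $a\ge1$ and $s\ge s_0$ from some time $u_0\le C\log D$ on.

After $u_0$ we have $\bar\theta'=\lambda\Gamma_\ell\bar\theta$. The component along $\bar v_\ell$ is therefore $qe^{\lambda u}\bar v_\ell$, with
$$q=\tfrac12e^{-\lambda u_0}\big(a(u_0)+\langle v_\ell,w(u_0)\rangle\big)\in[D^{-C},3].$$
Here we used $\lambda\langle v_\ell,w\rangle=G(w)>0$. The orthogonal component does not grow, so its norm is at most $3e^{\lambda u_0}\le D^C$. Before $u_0$, both $\bar\theta(u)$ and $qe^{\lambda u}\bar v_\ell$ have norm at most $D^C$.

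(ii) Along $\bar\theta$ we have $\sigma\ge\nu/4$, and so $J\le C$. Within the ball, $\sigma$ and each $\langle w,\mu_k\rangle$ change by at most $\sigma/4$. Thus $J$ changes by at most a constant factor. By Lemma 1, the Lipschitz constant of $F$ on the ball is at most $C(1+|a|J)$, evaluated at the center. This is at most $Ce^u$.

Since $s(u)$ is convex and $J\le C(\log d)'$ along $W$,
$$\int_0^u|a|J\,du=\int J\,|ds|\le C+C\log(3e^{\lambda u}D)\le C(u+\log D).$$
Grönwall's inequality completes the proof. ∎

### A.2 Stage 1: finding the plane

Place the iterate $\theta^{(t)}$ at the *step time* $u=\eta bt$, and interpolate linearly. Between step times, $d\theta/du=-g_t/b$.

**Lemma 3.** *Let $\kappa=n^{-A_0}$ for a constant $A_0\ge1$. If $A_1$ and then $A_2$ are large enough, the following holds with probability at least $1-1/n$. Every run with $\eta\le b^{-3}$ and $\tau\le1$ has a step time $u_1\le\log b$, indices $\ell_j$ and scales $\rho_j\ge1$ such that at time $u_1$,*
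$$\Big\|\frac{\theta_j}{\rho_j}-\bar v_{\ell_j}\Big\|\le\kappa\ \text{ for all }j,\qquad\sum_{j:\ell_j=\ell}\rho_j^2=(1\pm\kappa)\frac PN\ \text{ for all }\ell,\qquad|\beta+b|\le2u_1,$$
*where $P=\sum_j\rho_j^2\le\sqrt b$.*

*Proof.* *The initialization.* Each initial neuron satisfies $\Pr(d<1/D)\le N\sqrt n/D$. For $m\ge n^3$, the other regularity conditions fail with probability $2^{-\Omega(n)}$. Take $D=mn^3$. Then all neurons are $D$-regular except with probability $O(n^{-3/2})$.

Let $\bar\theta_j,q_j,\ell_j$ be given by Lemma 2, setting $q_j=0$ if the neuron is not regular for any value of $D$. For each $\ell$, the variables $q_j^2\mathbf 1\{\ell_j=\ell\}\in[0,9]$ are i.i.d. Rotating $\Pi$ by $2\pi/N$ preserves $G$ and the law of the initialization, so their mean does not depend on $\ell$.

This mean is at least $n^{-C}$, because a neuron is $n^3$-regular with probability at least $\frac12$. The exponent $C$ here does not depend on $m$. So for large $A_1$, Hoeffding's inequality puts all $N$ sums within a factor $1\pm\kappa/3$ of their common mean, except with probability $2^{-\Omega(n)}$.

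*The trajectory.* Let $u_1$ be the first step time with $e^{\lambda u_1}\ge2D^{2C}/\kappa$, where $C$ is the constant of Lemma 2(i). Set $\rho_j=q_je^{\lambda u_1}\ge2D^C/\kappa$. The required balance between the indices $\ell$ follows from the previous paragraph. Below, the exponent in $n^{O(1)}$ depends on $A_0$ and $A_1$ only. In particular, $e^{u_1}$ and $P$ are $n^{O(1)}$.

Consider times $u\le u_1$ up to which $\|\theta_j-\bar\theta_j\|\le\nu/32$ for all $j$, and $|\beta+b|\le b/2$. At such times $\|f_\theta-\beta\|\le n^{O(1)}$. Hence $|\beta'|\le2$, so $|\beta+b|\le2u_1$ and $\|r-b\|\le n^{O(1)}$. By (1),
$$\|-\nabla_{\theta_j}\mathcal L-bF(\theta_j)\|\le\|r-b\|\,\|\theta_j\|\le n^{O(1)}.$$
Within one step, $\theta_j$ moves by at most $\eta b\,n^{O(1)}\le n^{O(1)}/b^2$. The Lipschitz bound in Lemma 2(ii) and $\tau\le1$ therefore give $\|\theta_j'-F(\theta_j)\|\le n^{O(1)}/b$.

By Lemma 2(ii), $\|\theta_j-\bar\theta_j\|\le n^{O(1)}/b$. For large $A_2$, both assumed bounds thus hold strictly, and by continuity they persist until $u_1$. Lemma 2(i) then gives $\|\theta_j-\rho_j\bar v_{\ell_j}\|\le D^C+1\le\kappa\rho_j$. ∎

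### A.3 Stage 2: cancelling the bias

Let $\Omega$ be the convex set of parameters in which each $w_j$ is locked at $\ell_j$, $\sum_j\|\theta_j\|^2\le13b$ and $|\beta|\le2b$. On $\Omega$ the loss is a polynomial in $\theta$, and
$$-\nabla_{\theta_j}\mathcal L=\big(\langle\gamma_{\ell_j},w_j\rangle,\ a_j\gamma_{\ell_j}\big),\qquad\gamma_\ell:=\mathbb E[r\,I_\ell\,x]. \tag{6}$$
By (1), on $\Omega$ we have $\|r\|\le Cb$, $\|\mathbb E\,\nabla f\nabla f^\top\|\le1+13b$ and $\|\mathbb E\,r\nabla^2f\|\le\|r\|$. Therefore
$$\|\nabla\mathcal L\|\le Cb^{3/2},\qquad\|\nabla^2\mathcal L\|\le Cb\qquad\text{on }\Omega. \tag{7}$$

**Lemma 4.** *Let $\delta=n^{-6}$. For large enough $A_0$ and $A_2$, on the event of Lemma 3 there are a step time $u_2\le C\log b$ and new scales $\rho_j\ge b^{1/4}$, with $\sum_j\rho_j^2\le\pi b$, such that at time $u_2$,*
$$\Big\|\frac{\theta_j}{\rho_j}-\bar v_{\ell_j}\Big\|\le\delta,\qquad\sum_{j:\ell_j=\ell}\rho_j^2\ge\frac{cb}n,\qquad\|r\|\le C\delta b,\qquad|\beta+b|\le\sqrt b$$
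*for all $j$ and $\ell$. The run stays in $\Omega$ during $[u_1,u_2]$.*

*Proof.* Let $M$ solve $M'=2\lambda M(1-M)$ with $M(u_1)=\lambda P/b$. It models the fraction of the bias that has been cancelled. Put $\rho_j(u)=\rho_j\sqrt{M(u)/M(u_1)}$. Then
$$\rho_j'/\rho_j=\lambda(1-M),\qquad\lambda\sum_j\rho_j(u)^2=bM .$$
Let $u_2$ be the first step time with $M\ge1-\delta$. Then $1-M(u_2)\ge\delta/2$ and $u_2\le C\log b$. Since $(\log(1-M))'=-2\lambda M$,
$$\int_{u_1}^{u_2}M\,du\le2\log(2/\delta). \tag{8}$$

Define $\zeta_j=\theta_j/\rho_j(u)-\bar v_{\ell_j}$ and $\Delta=\kappa+\max_j\|\zeta_j\|$. Consider times $u\le u_2$ up to which $\Delta\le\delta$ and $|\beta+b|\le\sqrt b$. At such times $\theta\in\Omega$. By (7), the current gradient estimate is within $\tau+C\eta b^{5/2}\le2$ of $\nabla\mathcal L(\theta(u))$.

By (2) and Lemma 3, $\sum_j\rho_j(u)^2[\langle v_{\ell_j},x\rangle]_+=(1\pm\kappa)bM$ on the support. By (1), this sum is within $CbM\Delta$ of $f_\theta-\beta$ in $L^2$. Hence
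$$\|r-b(1-M)\|\le CbM\Delta+2\sqrt b. \tag{9}$$
Substituting (9) and (2) into (6) gives
$$\zeta_j'=\lambda(1-M)(\Gamma_{\ell_j}-I)\zeta_j+\mathrm{err}_j,\qquad\|\mathrm{err}_j\|\le C(M\Delta+b^{-1/2}),$$
where we used $\Gamma_\ell\bar v_\ell=\bar v_\ell$. Since $\Gamma_\ell-I\preceq0$, we get $\Delta'\le C(M\Delta+b^{-1/2})$ almost everywhere. Grönwall's inequality and (8) give
$$\Delta\le\big(2\kappa+Cb^{-1/2}\log b\big)(2/\delta)^C .$$

The exponent $C$ is absolute. We can therefore choose $A_0$, then $A_1$ by Lemma 3, and then $A_2$, so that the right side is less than $\delta$. By (9) we also have $|\beta'|\le C$, so $|\beta+b|\le C\log b<\sqrt b$. Both assumed bounds thus persist until $u_2$.

Take $\rho_j(u_2)$ as the new scales. The remaining assertions follow from (9), from $\lambda\sum_j\rho_j(u_2)^2=bM(u_2)$, and from $M(u_2)/M(u_1)\ge\sqrt b$. ∎

### A.4 Stage 3: fitting the labels

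Keep the scales of Lemma 4 fixed, and define the convex set
$$\Omega'=\big\{\theta:\ \|\theta_j/\rho_j-\bar v_{\ell_j}\|\le n^{-2}\text{ for all }j,\ \ |\beta|\le2b\big\}\subset\Omega .$$
On this set the tangent kernel [13] is well conditioned on every residual that can occur.

**Lemma 5.** *On $\Omega'$ we have $\|\nabla\mathcal L\|^2\ge2\Lambda\mathcal L$, where $\Lambda=cb/n^3$.*

*Proof.* Let $\gamma=\max_\ell\|\gamma_\ell\|$. Since $a_j\ge\rho_j/2$, (6) and Lemma 4 give $\|\nabla\mathcal L\|^2\ge(cb/n)\gamma^2$. It remains to show that $\|r\|\le Cn\gamma$. The input distribution is invariant under $x\mapsto-x$. Split $r=r_{\rm e}+r_{\rm o}$ into its even and odd parts.

The label is even, so $r_{\rm o}(x)=-\frac12\langle\sum_ja_jw_j,x\rangle$ is linear. By (1),
$$\nu\|r_{\rm o}\|\le\|\mathbb E[r_{\rm o}x]\|=\|\mathbb E[rx]\|=\|\gamma_\ell+\gamma_{\ell+2n}\|\le2\gamma .$$

The indicators $I_\ell$ and $I_{\ell-1}$ differ only on cluster $k=\ell+n$ and its antipode. Therefore
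$$\gamma_\ell-\gamma_{\ell-1}=\tfrac2N\,\mathbb E[r_{\rm e}\,x\mid k].$$
All neurons are locked, so $r_{\rm e}$ is affine on cluster $k$. Since $\langle\mu_k,x\rangle=1$ there, we can write $r_{\rm e}=\langle\psi,x\rangle$ on that cluster, with $\psi\in\mathbb R\mu_k\oplus\Pi^\perp$. Then
$$\nu^2\|\psi\|^2\le\mathbb E[r_{\rm e}^2\mid k]=\langle\psi,\mathbb E[r_{\rm e}x\mid k]\rangle\le N\gamma\|\psi\| .$$
So $\mathbb E[r_{\rm e}^2\mid k]\le(N\gamma/\nu)^2$ for every $k$. Altogether $\|r\|\le(N+2)\gamma/\nu$. ∎

**Proof of Theorem 1.** We may assume $A_2\ge12$. Let $i$ count the steps after $u_2$. We show by induction that, up to step $T$,
$$\|\theta_j/\rho_j-\bar v_{\ell_j}\|\le\tfrac12n^{-2}\ \text{ for all }j,\qquad|\beta+b|\le2\sqrt b. \tag{10}$$

By (7), a step from such a point has length at most $1/b$, so it stays in $\Omega'$. There $\eta\|\nabla^2\mathcal L\|\le1$. The descent lemma and Lemma 5 give
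$$\mathcal L_{i+1}\le\mathcal L_i-\tfrac\eta2\|\nabla\mathcal L_i\|^2+\tfrac\eta2\tau^2\le(1-\eta\Lambda)\mathcal L_i+\tfrac\eta2\tau^2 .$$
Consequently,
$$\mathcal L_i\le C\delta^2b^2e^{-\Lambda\eta i}+\frac{\tau^2}{2\Lambda}. \tag{11}$$
Taking square roots, summing, and using $\tau\eta T\le1$,
$$\sum_i\eta\|r_i\|\le C\delta b/\Lambda+\Lambda^{-1/2}\le Cn^{-3}.$$

By (6), $\theta_j/\rho_j$ has moved by at most $\sum_i\eta(2\|r_i\|+\tau/\rho_j)\le Cn^{-3}+b^{-1/4}\le Cn^{-3}$. Similarly, $\beta$ has moved by at most $\sum_i\eta(\|r_i\|+\tau)\le2$. This proves (10) for the next iterate.

The first two stages use $t$ steps with $\eta t=u_2/b\le\frac12\le\eta T/2$. By (11), the final loss is at most
$$b^2e^{-\Lambda\eta T/2}+\tau^2\le e^{-\eta T}+\tau^2,$$
because $\eta T\ge1$ and $\Lambda/2\ge1+2\log b$. In Stage 1 we had $\sum_j\|\theta_j\|^2\le n^{O(1)}\le b$ and $|\beta|\le2b$. All later iterates lie in $\Omega$. This gives the stated bound on the iterates. ∎

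## Appendix B. Lower Bounds

We use one observation twice. If $h$ is a polynomial of degree less than $2n=N/2$, then $h(\mu_k+\xi)$ is a trigonometric polynomial in $\omega_k$ of degree less than $N/2$. It is therefore orthogonal to $(-1)^k$, and
$$\mathbb E_{\mathcal D_U}[y\,h(x)]=0. \tag{12}$$

### B.1 Lower bounds for general kernels

We need the following standard facts [3]. The space $L^2(Q)$ is the orthogonal sum of the spaces $\mathcal H_j$ of spherical harmonics of degree $j$. These are pairwise inequivalent irreducible representations of $O(n)$. For an orthonormal basis $(Y_i)$ of $\mathcal H_j$, and $t=\langle x,x'\rangle/\|x\|^2$,
$$\frac1{\dim\mathcal H_j}\sum_iY_i(x)Y_i(x')=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,V\big)^j, \tag{13}$$
where $V$ is one coordinate of a uniform unit vector in $\mathbb R^{n-1}$. This combines the addition formula with Laplace's integral.

**Proof of Claim 1.** Define $(\mathcal Th)(U)=\mathbb E_{\mathcal D_U}[yh]$. The input marginal of $\mathcal D_U$ averages to $Q$, so $\mathcal T$ is a contraction from $L^2(Q)$ to $L^2(dU)$. The self-adjoint operator $\mathcal T^*\mathcal T$ commutes with $O(n)$. By Schur's lemma it acts on each $\mathcal H_j$ as a scalar $\epsilon_j$, and it suffices to bound $\sup_j\epsilon_j$.

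For $j<2n$, (12) gives $\epsilon_j=0$. For $j\ge2n$, average $\|\mathcal TY_i\|^2$ over the basis and apply (13):
$$\epsilon_j=\mathbb E\Big[yy'\big(t+\mathrm i\sqrt{1-t^2}\,V\big)^j\Big]\le\mathbb E\big(t^2+(1-t^2)V^2\big)^{j/2}.$$
Here $(x,y)$ and $(x',y')$ are independent samples from the same $\mathcal D_U$, so
$$t=\frac{\langle\mu_k,\mu_{k'}\rangle+\langle\xi,\xi'\rangle}{1+\nu^2n}.$$
By concentration on the sphere [14], $|t|\le\frac12$ and $|V|\le\frac12$ except with probability $2^{-\Omega(n)}$. The quantity $t^2+(1-t^2)V^2$ is then at most $\frac12$, and it is always at most $1$. Thus $\epsilon_j\le2^{-n}+2^{-\Omega(n)}$ for all $j\ge2n$. ∎

**Proof of Claim 2.** Let $\Phi_U=\mathbb E_{\mathcal D_U}[y\phi(x)]$. For $h=\langle w,\phi\rangle$,
$$\mathcal L_{\mathcal D_{U,\alpha}}(h)\ge\tfrac12-\|w\|\,\|\Phi_U\|+\tfrac\alpha2\,\mathbb E_Qh^2. \tag{14}$$
Applying Claim 1 to each coordinate of $\phi$ gives $\mathbb E_U\|\Phi_U\|^2\le2^{-4c_0n}\sup_x\|\phi(x)\|^2$. This proves the first bound.

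For the second bound, replace the features by an $L^2(Q)$-orthonormal basis of their span, which has at most $p$ elements. This discards a finite-dimensional space of $Q$-null functions, and these are also $\mathcal D_U$-null for almost every $U$. Now $\mathbb E_Qh^2=\|w\|^2$, so the right side of (14) is at least $\frac12-\|\Phi_U\|^2/(2\alpha)$. Claim 1 gives $\mathbb E_U\|\Phi_U\|^2\le p\,2^{-4c_0n}$. ∎

### B.2 Exact gradient descent without the bias

**Proof of Claim 3.** We use the notation of Appendix A. Let
$$\mathcal R=\{w:\ \|w\|\le3,\ \ \|w_\perp\|\ge\tfrac14,\ \ \|w_\parallel\|\le\nu/8\}.$$
With probability $1-2^{-\Omega(n)}$, $\mathcal R$ contains the ball of radius $\nu/16$ about every initial $w_j$. For $w\in\mathcal R$ we have $|z_k|\le\frac12$ for all $k$.

The explicit formula for $\Psi''$ shows that $\Psi$ extends analytically to the closed unit disc, where $|\Psi|\le C$. On $[-\frac12,\frac12]$ it therefore differs from its Taylor polynomial of degree $2n-1$ by at most $C4^{-n}$. By (12),
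$$\big|\mathbb E\big[y[\langle w,x\rangle]_+\big]\big|=\sigma\,\big|\mathbb E_k(-1)^k\Psi(z_k)\big|\le C4^{-n}\qquad\text{for }w\in\mathcal R.$$

Write $\mathbf a=(\beta,a_1,\dots,a_m)$ and $\chi(x)=(1,[\langle w_1,x\rangle]_+,\dots,[\langle w_m,x\rangle]_+)$. The update of $\mathbf a$ is
$$\mathbf a\leftarrow(I-\eta\,\mathbb E\chi\chi^\top)\,\mathbf a+\eta\,\mathbb E[y\chi].$$
While all $w_j$ lie in $\mathcal R$, we have $0\preceq\mathbb E\chi\chi^\top\preceq10mI$, so the first term does not increase the norm. Starting from $\mathbf a=0$, and for $\eta t\le2^{n/2}$,
$$\|\mathbf a^{(t)}\|\le C\eta t\sqrt m\,4^{-n}\le C\sqrt m\,2^{-3n/2},\qquad\|f_{\theta^{(t)}}\|\le\sqrt{10m}\,\|\mathbf a^{(t)}\|\le2^{-n}.$$

By (1), $\|\nabla_{w_j}\mathcal L\|\le|a_j|\,\|r\|\le2|a_j|$. So each $w_j$ has moved by at most $C\sqrt m\,2^{-n}<\nu/16$, and by induction it stays in $\mathcal R$. Finally, $\mathcal L\ge\frac12-\|f_\theta\|\ge\frac12-2^{-n}$. ∎
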